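# Balanced flows that bound the loss at the sink: one lossy arc gives ∃ℝ-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minoux's *maximum balanced flow problem* asks for a largest flow that loses at most a given share of its value when one arc fails. Nakayama and Su extended it to networks with gains by bounding the flow that enters each arc, which gives a linear program. With gains, however, this quantity differs from what the sink loses. We study the *generalized maximum reliable flow problem* (GMRF), which bounds the loss itself, in acyclic networks whose vertices keep their splitting ratios after a failure.

For all fixed rationals $\alpha,\gamma\in(0,1)$, the decision version is complete for the existential theory of the reals, even if all balancing rates are $\alpha$, one arc has gain $\gamma$, and all other gains are 1. If the gains of source–sink paths differ by a factor of at most $\Gamma$, the problem has a polynomial $\Gamma$-approximation. When the rates are part of the input, every smaller constant factor is NP-hard to achieve. The variant with prescribed paths has a fully polynomial approximation scheme. We also prove that the standard pooling problem with one quality is ∃ℝ-complete.

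## 1. Problem (GMRF)

Throughout, $G=(V,A)$ is an acyclic digraph with $n$ vertices and $m$ arcs, in which every vertex lies on a path from the source $s$ to the sink $t$. Parallel arcs are allowed. An arc $a$ runs from $\partial^+a$ to $\partial^-a$, and $\delta^+v$ and $\delta^-v$ are the sets of arcs leaving and entering $v$. A network $N=(G,u,\gamma,\alpha,s,t)$ has positive rational capacities $u(a)$, gains $\gamma(a)$ and balancing rates $\alpha(a)$. The gain $\gamma(P)$ of a path is the product of its arc gains.

For $f:A\to\mathbf R_+$ put $f^+(v)\equiv\sum_{a\in\delta^+v}f(a)$. We call $f$ a *generalized flow* if

$$f^+(v)=\sum_{a\in\delta^-v}\gamma(a)f(a)\qquad(v\in V-\{s,t\}).\tag{1.1}$$

Its value is $\mathrm{val}(f)\equiv\sum_{a\in\delta^-t}\gamma(a)f(a)$. An *ordinary flow* and its value are defined in the same way, with all gains replaced by 1.

Suppose that an arc fails, so that everything entering it disappears. The source dispatches as before, and every other vertex splits what it receives in the proportions given by $f$. To compute the loss, define the *yield* $\pi_f$ by

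$$\pi_f(t)=1,\qquad f^+(v)\,\pi_f(v)=\sum_{a\in\delta^+v}f(a)\gamma(a)\pi_f(\partial^-a)\quad(v\ne t).\tag{1.2}$$

The *$f$-walk* leaves $v$ through $a$ with probability $f(a)/f^+(v)$. Thus $\pi_f(v)$ is the expected gain of the $f$-walk from $v$ to $t$. If $v\neq t$ and $f^+(v)=0$, no arc at $v$ carries flow, and the value assigned to $\pi_f(v)$ is irrelevant. Since $G$ is acyclic, the failure of $a$ costs the sink exactly

$$\lambda_f(a)\equiv f(a)\gamma(a)\pi_f(\partial^-a).$$

Our problem is

(GMRF): Maximize $\mathrm{val}(f)$ s.t. (1.1) and

$$0\le f(a)\le u(a)\qquad(a\in A),\tag{1.3}$$
$$\lambda_f(a)\le\alpha(a)\,\mathrm{val}(f)\qquad(a\in A).\tag{1.4}$$

The decision version asks whether a given rational value can be reached.

If all gains are 1, then $\lambda_f=f$ and we obtain Minoux's problem [12]. Problem (GMBF) of Nakayama and Su [13] has $f(a)$ in place of $\lambda_f(a)$, and allows an additive constant that we take to be 0. With gains, their constraint is neither sufficient nor necessary for (1.4). Take $\alpha\equiv1/2$.

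- On a single arc of gain 2, every flow satisfies their constraint, yet a failure loses everything.
- On two parallel arcs of gain $1/2$, only the zero flow satisfies it, yet an equal split loses exactly one half.

The binary search in [13] ends by recovering a rational optimal value. For (GMRF) this is already impossible with three vertices.

**Example.** Let $\alpha\equiv1/2$. Take arcs $a_1,a_2$ from $s$ to $v$, arcs $a_3,a_4$ from $v$ to $t$, and $a_5=(s,t)$, with capacities $3,1,1,3,1$. Let $\gamma(a_4)=1/2$ and let all other gains be 1. Write $f_i=f(a_i)$ and $W=f_3+f_4/2$, so that $f^+(v)\ge 2W-1$.

For $W>1/2$, constraint (1.4) at $a_1$ gives
$$W\le f_5+\frac{2f_2W}{f^+(v)}\le1+\frac{2W}{2W-1},$$
and hence $W\le(5+\sqrt{17})/4$. The flow $f_1=f_4=(1+\sqrt{17})/2$, $f_2=f_3=f_5=1$ is feasible and attains this bound. The optimal value is therefore $(9+\sqrt{17})/4$.

**Earlier work.** Problem (GMBF) is a linear program, so the strongly polynomial algorithms announced in 2026 apply to it (see [11]). Without gains, maximizing the flow that survives one failure is polynomial [3]. It is NP-hard when the number of failures is part of the input [7].

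The quantity $\lambda_f$ corresponds to the net flow in Bialek's proportional tracing of electricity [5]. Proportional mixing also defines the pooling problem [9], which is strongly NP-hard [2], even with one quality [8]. We know of no earlier ∃ℝ-hardness proof for pooling or for (GMRF).

Writing a polynomial as a reachability probability is an idea from parametric Markov chains [6, 10]. There the input can require different transitions to have equal probabilities. In a flow network every vertex has its own splitting ratios, so we must obtain such equalities from conservation and capacities alone.

We first show that a flow can be recovered from its losses. For an ordinary flow $g$, let $w_g(v)$ be the expected value of $1/\gamma(P)$, where $P$ is the $g$-walk from $v$ to $t$. Equivalently,

$$w_g(t)=1,\qquad g^+(v)\,w_g(v)=\sum_{a\in\delta^+v}g(a)\,w_g(\partial^-a)/\gamma(a)\quad(v\neq t).\tag{1.5}$$

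**Proposition 1**
The map $f\mapsto\lambda_f$ is a bijection from generalized flows to ordinary flows. It preserves values and commutes with positive scaling. The preimage of $g$ is

$$f(a)=g(a)\,w_g(\partial^-a)/\gamma(a).\tag{1.6}$$

*Proof.* We may ignore vertices that carry no flow. At the others, $\pi_f$ and $w_g$ are positive and are uniquely determined by their recursions.

Let $g=\lambda_f$. By (1.2), $g^+(v)=f^+(v)\pi_f(v)$. By (1.1), this also equals the total $g$-flow entering $v$ when $v\ne s,t$. The total entering $t$ is $\mathrm{val}(f)$. Substitution shows that $1/\pi_f$ satisfies (1.5), so (1.6) holds.

Conversely, define $f$ from an ordinary flow $g$ by (1.6). Both sides of (1.1) then equal $g^+(v)w_g(v)$. Moreover $1/w_g$ satisfies (1.2), so $\lambda_f=g$. Scaling changes neither walk. □

The class ∃ℝ consists of the problems that reduce in polynomial time to solvability over the reals of a system of polynomial equations and inequalities with integer coefficients. It lies between NP and PSPACE. The decision version of (GMRF) belongs to it, because we can treat $f$ and $\pi_f$ as unknowns in (1.1)–(1.4).

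**Theorem 2 [Abrahamsen, Adamaszek and Miltzow [1]]**
The following problem, (ETR-INV), is ∃ℝ-complete: given equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$, decide whether they have a common solution in $[1/2,2]^k$. □

## 2. Networks with One Lossy Arc

A *ring* with $d\ge1$ rails has vertices $p_j,q_j$, indexed modulo $d$. For each $j$ it contains

- a directed path from $p_j$ to $q_j$, called a *rail*, which may have inner vertices of its own;
- a *cross arc* $(p_j,q_{j+1})$.

A ring contains no directed cycle. It is attached to the rest of the network by arcs called *links*. One link enters each $p_j$, and one leaves each $q_j$. Each inner vertex has one entering and one leaving link.

A *block* is either a ring or a single vertex with equally many entering and leaving links. In our networks the blocks are ordered so that every link between two blocks goes forward.

**Proposition 3**
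Let $g\ge0$ satisfy ordinary conservation at all vertices of the blocks, with $g\le1$ on links. Suppose that $g=1$ on all links coming from outside the blocks, or on all links leading outside the blocks. Then $g=1$ on every link. Moreover, each ring has a number $\tau\in[0,1]$ such that all its rail arcs carry $\tau$ and all its cross arcs carry $1-\tau$.

Conversely, these values satisfy conservation for every choice of the numbers $\tau$.

*Proof.* Every block has equally many entering and leaving links. By conservation, all entering links carry 1 if and only if all leaving links do. Induction along the order of the blocks, forward or backward, proves the first claim.

It follows that rail $j$ carries a constant amount $\tau_j$. Conservation at $p_j$ puts $1-\tau_j$ on the cross arc. Conservation at $q_{j+1}$ then reads $\tau_{j+1}+(1-\tau_j)=1$, so all $\tau_j$ are equal. The same equations prove the converse. □

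At every inner vertex of a ring, the walk thus stays on the rail with the same probability $\tau/(1+\tau)$. This lets us form powers of a variable. Fix rationals $\alpha,\gamma\in(0,1)$.

**Input:** a polynomial $\Phi\in\mathbf Z[x_1,\dots,x_k]$, $k\ge1$.

**Output:** a network $N_\Phi$ and a number $z_0$.

**Step 1: Terms.**
Write $\Phi=\sum_{j=1}^T\sigma_jM_j$, where $\sigma_j=\pm1$ and $M_j=\prod_i x_i^{e_{ij}}$. Repetitions and $M_j=1$ are allowed. Add the terms $x_i$ and $-x_i$ if necessary, so that every variable appears. Let $T^-$ be the number of negative terms.

**Step 2: Rings.**
Create vertices $s,v_0,b,t$. For each variable $x_i$ create a ring $R_i$. It has one rail for each term $j$ with $e_{ij}>0$, and this rail has $e_{ij}$ inner vertices.

**Step 3: Links.**
For each term $j$, list its rails in increasing order of $i$.

- Join $v_0$ to the first inner vertex of the first rail.
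- Join the end vertex of each rail to the first inner vertex of the next rail.
- Call the link leaving the end vertex of the last rail the *final link* of $j$. If $M_j=1$, the term has only a final link, which starts at $v_0$.
- Call the links leaving the inner vertices of these rails the *side links* of $j$.
- If $\sigma_j=1$, send the final link to $b$ and the side links to $t$. If $\sigma_j=-1$, do the opposite.

All remaining entering links of the rings start at $s$. Every arc created so far has capacity 1. Let $D$ and $E$ be the numbers of links entering $b$ and $t$, respectively. Both are positive.

**Step 4: Calibration.**
Set
$$Y\leftarrow\Big\lceil\frac{D+E}{1-\alpha}\Big\rceil,\qquad H\leftarrow Y+T-(1-\gamma)T^-,$$
$$z_0\leftarrow H/\alpha,\qquad Z\leftarrow z_0-(\gamma D+E+Y).$$
Add the following arcs:

- $a_0=(s,v_0)$, of capacity $T+Y$;
- $(v_0,t)$, of capacity $Y$;
- $(b,t)$, of capacity $D$;
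- $\lceil1/\alpha\rceil$ arcs $(s,t)$, each of capacity $Z/\lceil1/\alpha\rceil$.

Give $(b,t)$ gain $\gamma$ and all other arcs gain 1. Give every arc rate $\alpha$.

The network is acyclic. Also $H\ge Y\ge D+E$, and
$$Z\ge Y(1-\alpha)/\alpha-(D+E)>0.$$

**Proposition 4**
The maximum value of a flow of $N_\Phi$ satisfying (1.1) and (1.3) is $z_0$. The flows attaining it correspond bijectively to the points $x\in[0,1/2]^k$, with the rails of $R_i$ carrying $x_i/(1-x_i)$. Such a flow satisfies (1.4) if and only if $\Phi(x)\ge0$.

*Proof.* The arcs entering $t$ deliver at most $\gamma D+E+Y+Z=z_0$, with equality exactly when all of them are saturated. In that case all links entering $b$ are saturated too. By Proposition 3, every link carries 1, so $f(a_0)=T+Y$. The only remaining freedom is one number $\tau_i\in[0,1]$ for each ring, and every choice gives a flow of value $z_0$. Put $x_i=\tau_i/(1+\tau_i)$.

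Consider the $f$-walk after it leaves $v_0$ through the link of term $j$. To reach the final link, it must stay on the rail at each of the $e_{ij}$ inner vertices in $R_i$, for every $i$. This has probability $M_j(x)$. Otherwise it takes a side link of $j$.

Hence the walk reaches $b$ with probability $M_j(x)$ if $\sigma_j=1$, and with probability $1-M_j(x)$ if $\sigma_j=-1$. These probabilities sum to $T^-+\Phi(x)$. Each unit reaching $b$ delivers $\gamma$, and every other unit delivers 1. Therefore

$$\lambda_f(a_0)=Y+T-(1-\gamma)\big(T^-+\Phi(x)\big)=\alpha z_0-(1-\gamma)\Phi(x).$$

Thus (1.4) holds at $a_0$ exactly when $\Phi(x)\ge0$. Since no gain exceeds 1, every other arc satisfies
$$\lambda_f(a)\le f(a)\le\max\{1,D,Y,\alpha Z\}\le H=\alpha z_0.\qquad\square$$

**Theorem 5**
Fix rationals $\alpha,\gamma\in(0,1)$. Consider acyclic networks in which all rates are $\alpha$, one arc has gain $\gamma$, and all other gains are 1.

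1. The decision version of (GMRF) on these networks is ∃ℝ-complete, even with integer capacities of size $O(m)$.
2. Every nonempty set $\{x\in[0,1/2]^k:\Phi(x)\ge0\}$, with $\Phi\in\mathbf Z[x_1,\dots,x_k]$, is homeomorphic to the set of optimal flows of such a network.
3. For every real algebraic number $\xi$, some such network has a unique optimal flow, whose arc values generate the field $\mathbf Q(\xi)$.

*Proof.* For (1), take an instance of (ETR-INV) and substitute $y_i=1/2+3x_i$. This maps $[0,1/2]$ onto $[1/2,2]$. Write the resulting equations as $r_e(x)=0$, by subtracting each right side from its left side, and put
$$\Phi=-\sum_e(4r_e)^2.$$
Each summand has degree at most 4 and a bounded number of bounded integer coefficients. Hence $N_\Phi$ can be built in polynomial time.

The equations are solvable exactly when $\Phi(x)\ge0$ for some $x\in[0,1/2]^k$. By Proposition 4, this holds exactly when (GMRF) reaches $z_0$. The capacities are $O(m)$, and they have a common denominator depending only on $\alpha$ and $\gamma$. Scaling makes them integral. Membership in ∃ℝ was shown in Section 1.

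Statement (2) follows from Proposition 4, since the correspondence is continuous in both directions.

For (3), let $\psi$ be the minimal polynomial of $\xi$. Choose rationals $r$ and $h>0$ such that $\xi$ is its only root in $[r,r+h/2]$. Let $\Phi$ be a positive multiple of $-\psi(r+hx)^2$ with integer coefficients. By Proposition 4, the unique optimal flow corresponds to $x=(\xi-r)/h$. Its arc values are rationals together with $\tau=x/(1-x)$ and $1-\tau$, and $\mathbf Q(\tau)=\mathbf Q(\xi)$. □

In particular, the decision version of (GMRF) is not in NP unless NP = ∃ℝ. The same holds for the objective of Aneja, Chandrasekaran and Nair [3], which involves no balancing rates.

**Corollary 6**
Fix a rational $\gamma\in(0,1)$. In acyclic networks with one arc of gain $\gamma$ and all other gains 1, it is ∃ℝ-complete to decide whether some $f$ satisfying (1.1) and (1.3) has $\mathrm{val}(f)-\max_a\lambda_f(a)\ge z$.

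*Proof.* Membership is shown as before. Build $N_\Phi$ with $\alpha=1/2$, and add an arc $a'=(s,t)$ of gain 1 and capacity $H$. Then
$$\mathrm{val}(f)-\max_a\lambda_f(a)\le\mathrm{val}(f)-f(a')\le z_0.$$
Equality throughout requires a flow of value $z_0$ in $N_\Phi$ with all losses at most $f(a')\le H$. Conversely, such a flow gives equality when $f(a')=H$. Now apply Proposition 4 to the polynomial used in Theorem 5(1). □

## 3. Approximation Algorithm

The *spread* $\Gamma(N)$ is the largest gain of an $s$–$t$ path divided by the smallest. The following algorithm solves one balanced flow problem without gains. We will show that its guarantee cannot be improved unless P = NP.

**Input:** an acyclic network $N=(G,u,\gamma,\alpha,s,t)$.

**Output:** a feasible flow for (GMRF).

**Step 1: Path gains.**
Compute $\Gamma(N)$. For each arc $a$, compute the largest gain $\bar\gamma(a)$ of a path to $t$ whose first arc is $a$.

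**Step 2: Balanced flow.**
Find an ordinary flow $g$ of maximum value such that $g(a)\le u(a)\bar\gamma(a)$ and $g(a)\le\alpha(a)\mathrm{val}(g)$ for all $a$.

**Step 3: Recovery.**
Compute $f$ from (1.5) and (1.6), and return $f/\Gamma(N)$.

**Proposition 7**
The algorithm runs in polynomial time. It returns a feasible flow whose value is at least $1/\Gamma(N)$ times the optimum.

*Proof.* The three steps are dynamic programming, a linear program and a triangular linear system.

Let $f^*$ be feasible. If $f^*(a)>0$, then $\gamma(a)\pi_{f^*}(\partial^-a)$ is an average of gains of paths starting with $a$. Hence $\lambda_{f^*}(a)\le u(a)\bar\gamma(a)$. By Proposition 1, $\lambda_{f^*}$ is feasible in Step 2, so $\mathrm{val}(g)\ge\mathrm{val}(f^*)$.

Two paths to $t$ starting with $a$ can be extended back to $s$ by a common prefix. Each therefore has gain at least $\bar\gamma(a)/\Gamma(N)$. By (1.6),
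$$f(a)\le g(a)\,\Gamma(N)/\bar\gamma(a)\le\Gamma(N)\,u(a).$$
Thus the output satisfies (1.3). It satisfies (1.4) because $\lambda_f=g$ and (1.4) is invariant under scaling. □

**Proposition 8**
Fix rationals $\Gamma>1$ and $0<\varepsilon<\Gamma-1$. From a CNF formula with three distinct variables in each clause, one can construct in polynomial time an integer $K$ and an acyclic network of spread $\Gamma$, with all rates equal to $1/K$, such that:

- if the formula is satisfiable, some feasible flow has value $K$;
- otherwise every feasible flow has value less than $K/(\Gamma-\varepsilon)$.

*Proof.* Let the formula have $\mu$ clauses. We first describe a *stage* between two vertices $h$ and $h'$. No rail in this proof has inner vertices.

For a variable with $d$ occurrences, take a ring with $2d$ rails. Its $j$th occurrence has *entry* $p_{2j-1}$ and two exits, $q_{2j-1}$ and $q_{2j}$. For a positive literal, $q_{2j-1}$ is the *true exit* and $q_{2j}$ is the *false exit*. For a negative literal, the names are exchanged.

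For each clause, order its literals by variable index, take two further rings $S,S'$ with two rails each, and add these links:

- from $h$ to the entry of the first literal;
- from the false exit of the first literal to the entry of the second, and from the false exit of the second to the entry of the third;
- from the true exits of the first two literals to $p_1$ and $p_2$ of $S$;
- from $q_1$ of $S$ to $p_1$ of $S'$, and from the true exit of the third literal to $p_2$ of $S'$;
- from $q_1$ of $S'$ to $h'$;
- three *waste links* to $t$, from the false exit of the third literal and from the vertices $q_2$ of $S$ and $S'$.

All remaining entering links start at $s$.

Concatenate $L=\mu\lceil\ln(\Gamma/\varepsilon)\rceil$ copies of the stage, through vertices $h_0,\dots,h_L$. Add $\mu$ links from $s$ to $h_0$, and call one of them $a_0$. Add $\mu$ links from $h_L$ to $t$. The rings and the vertices $h_i$ are blocks, and they can be ordered as Proposition 3 requires.

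Waste links have gain $1/\Gamma$, and all other arcs have gain 1. Thus the spread is $\Gamma$. Put $u(a_0)=1$ and $u(a)=\Gamma$ for $a\ne a_0$. Finally, let $K=|\delta^+s|$.

*Satisfiable case.* Put 1 on every link. In each variable ring set $\tau=1$ or $\tau=0$, according as the variable is true or false in a satisfying assignment. For each clause, choose the numbers $\tau\in\{0,1\}$ of $S$ and $S'$ so that the true exit of its first true literal leads to $h'$.

This gives an ordinary flow $g\le1$ of value $K$, whose walk from $h_0$ never uses a waste link. The flow $f$ defined by (1.6) has $f(a_0)=1$, $f\le\Gamma$ and $\lambda_f=g\le 1$. Hence it is feasible and has value $K$.

*Unsatisfiable case.* Let $f$ be feasible with value $z>0$, and put $g=K\lambda_f/z$. This is an ordinary flow of value $K$, and $g\le1$ by (1.4). All $K$ arcs leaving $s$ therefore carry 1, so Proposition 3 applies.

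At the start of a stage, the $g$-walk chooses a clause uniformly at random. Consider also a random assignment that makes each variable true, independently, with the probability $\tau$ of its ring in this stage. Given the clause, the walk takes three false exits with exactly the probability that this assignment violates the clause.

Every assignment violates some clause. So the walk takes a waste link in this stage with probability at least $1/\mu$. The probability $\theta$ that the walk from $h_0$ reaches $h_L$ is therefore at most $(1-1/\mu)^L\le\varepsilon/\Gamma$. Consequently
$$w_g(h_0)=\theta+\Gamma(1-\theta)>\Gamma-\varepsilon.$$
By Proposition 1, $1\ge f(a_0)=(z/K)\,w_g(h_0)$. Hence $z<K/(\Gamma-\varepsilon)$. □

Satisfiability of such formulas is NP-complete, so Propositions 7 and 8 give the following theorem.

**Theorem 9**
Fix a rational $\Gamma\ge1$, and consider acyclic networks of spread at most $\Gamma$, with rates given in the input. Then (GMRF) has a polynomial $\Gamma$-approximation, which is exact for $\Gamma=1$. For $\Gamma>1$, approximation within any constant factor smaller than $\Gamma$ is NP-hard, even if all arcs have the same rate. □

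## 4. Prescribed Paths

Suppose now that every unit of flow can be assigned its whole path at the source. Let $y_P$ be the amount delivered along the $s$–$t$ path $P$, and let $P_a$ be the part of $P$ that starts with $a$. The problem becomes

(PMRF): Maximize $\sum_Py_P$ s.t. $y\ge0$ and

$$\sum_{P\ni a}\frac{y_P}{\gamma(P_a)}\le u(a),\qquad\sum_{P\ni a}y_P\le\alpha(a)\sum_Py_P\qquad(a\in A).$$

The next theorem shows that this problem is polynomial on all networks constructed in Sections 2 and 3. Their difficulty therefore comes from mixing at the vertices. The methods here are standard: gain rounding is due to Tardos and Wayne [15], and similar partition gadgets are used for other path-constrained flows [4, 16].

**Theorem 10**
On acyclic networks, (PMRF) is polynomial if the number of distinct gains is bounded by a constant. For arbitrary gains it is NP-hard and has a fully polynomial approximation scheme.

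*Proof.* Let $C_v$ be the set of gains of $v$–$t$ paths. Form a graph on the pairs $(v,c)$ with $c\in C_v$. For each arc $a=(v,v')$ and each $c\in C_{v'}$, include an arc from $(v,\gamma(a)c)$ to $(v',c)$, with flow variable $g(a,c)$.

Paths from $\{s\}\times C_s$ to $(t,1)$ correspond bijectively to $s$–$t$ paths of $G$. By path decomposition, (PMRF) is equivalent to maximizing the value of an ordinary flow $g$ in this graph subject to
$$\sum_c\frac{g(a,c)}{\gamma(a)c}\le u(a),\qquad\sum_c g(a,c)\le\alpha(a)\mathrm{val}(g).$$
With $r$ distinct gains we have $|C_v|\le n^r$. This proves the first claim.

For arbitrary gains and rational $0<\varepsilon<1$, round every gain down to a power $\tilde\gamma(a)$ of $1+\varepsilon/n$. If $B\ge2$ bounds the numerators and denominators of the original gains, then now $|C_v|=O(n^2\varepsilon^{-1}\log B)$. The linear program thus has size polynomial in the input size and $1/\varepsilon$.

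Every path satisfies $(1-\varepsilon)\gamma(P)\le\tilde\gamma(P)\le\gamma(P)$. Hence each solution for $\tilde\gamma$ is feasible for $\gamma$, and each solution for $\gamma$, multiplied by $1-\varepsilon$, is feasible for $\tilde\gamma$. This gives the approximation scheme.

For hardness we use the NP-complete Product Partition problem [14]: given positive integers $c_1,\dots,c_k$, decide whether they split into two classes with equal products. We may assume that $\prod_i c_i=Q^2$ for an integer $Q$.

Join $s$ to $v_0$ by two arcs of gain 1 and capacity $Q$. For $i=1,\dots,k$, join $v_{i-1}$ to $v_i$ by two arcs of capacity $2Q$, with gains 1 and $1/c_i$. Let $t=v_k$ and $\alpha\equiv1/2$.

A partition gives two arc-disjoint paths that deliver 1 each. Conversely, in a solution of value $z\ge2$, the paths through each arc deliver exactly $z/2$. The weighted arithmetic–geometric mean inequality gives
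$$2Q\ge\sum_Py_P/\gamma(P)\ge z\prod_ic_i^{1/2}=zQ.$$
Equality must hold, so every used path has $1/\gamma(P)=Q$ and defines a partition. □

## 5. The Pooling Problem

Equation (1.5) says that $w_g$ mixes like a concentration travelling against the arcs. This suggests that the classical pooling problem [9] is also ∃ℝ-complete. That problem has only one layer of pools, so the rings of Section 2 do not fit and we use a different gadget.

An instance of the *standard pooling problem with one quality* has inputs, pools and outputs. Arcs run from inputs to pools, from pools to outputs, and from inputs to outputs. Arcs, inputs and outputs have capacities, and flow is conserved at pools.

Each input has a given quality. The quality of a pool or output is the flow-weighted average of the qualities it receives, and each output has an upper bound on its quality. We ask whether a given total flow can be reached, which is a special case of the usual linear profit objective.

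**Theorem 11**
This decision problem is ∃ℝ-complete, even if every input has quality 0 or 3 and every output has quality bound 1.

*Proof.* Membership follows by treating the pool qualities as unknowns.

Take an instance of (ETR-INV). Create an input $I_3$ of quality 3 and an input $I_0$ of quality 0. For each variable $y_i$ create pools $P_i$ and $\bar P_i$, each fed by $I_0$ and $I_3$. Create the following outputs, where arc capacities appear in parentheses. If $i=j$ in the last row, use a single arc of capacity 4.

| One output for each | Receives arcs from | Output capacity |
|---|---|---|
| variable $y_i$ | $P_i$ (2), $\bar P_i$ (2), $I_0$ (5) | 9 |
| equation $y_i=1$ | $P_i$ (2), $I_0$ (2) | 4 |
| equation $y_i+y_j=y_l$ | $P_i$ (2), $P_j$ (2), $\bar P_l$ (2), $I_0$ (5) | 11 |

For each equation $e$ of the form $y_iy_j=1$, create an input $J_e$ of quality 0 and capacity 1, and two outputs of capacity 1. The first is fed by $P_i$ and $J_e$, and the second by $P_j$ and $J_e$.

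Let $\nu$ be the number of these equations, and let $C$ be the total capacity of the outputs created so far. Add a last output of capacity $2C$, fed by $I_0$ and $I_3$. Give $I_3$ capacity $C$ and $I_0$ capacity $2C-\nu$. All unspecified arc capacities are $3C$. We ask for total flow $3C$.

Suppose that such a flow exists. The input capacities and the output capacities both sum to $3C$, so all inputs and outputs are saturated. The total of quality times volume is also $3C$. Since no output has quality above 1, every output has quality exactly 1. All arcs in the table are saturated as well.

Let $c_i,\bar c_i\in[0,3]$ be the qualities of $P_i,\bar P_i$, and put $y_i=c_i-1$. The first row of the table gives $c_i+\bar c_i=9/2$, so $y_i\in[1/2,2]$. The second row gives $y_i=1$. The third gives $c_i+c_j+\bar c_l=11/2$, which is $y_i+y_j=y_l$.

If $J_e$ sends $\rho$ to its first output, it sends $1-\rho$ to the second. The two quality equations are $(1-\rho)c_i=1$ and $\rho c_j=1$. Hence
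$$\frac1{c_i}+\frac1{c_j}=1,$$
which is equivalent to $y_iy_j=1$. Thus $y$ solves the instance.

Conversely, let $y$ be a solution. Put $c_i=1+y_i$ and $\bar c_i=9/2-c_i$, both of which lie in $[3/2,3]$. Saturate the arcs in the table. For each equation $y_iy_j=1$, fill its two outputs as above with $\rho=1/c_j$. Supply each pool from $I_0$ and $I_3$ in the proportion that gives it the required quality.

All outputs except the last are now saturated and have quality 1. Together they use $C/3$ units from $I_3$ and $2C/3-\nu$ units from $I_0$. The remaining $2C/3$ and $4C/3$ units fill the last output with quality 1. The total flow is $3C$. □

## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow: The art gallery problem is ∃ℝ-complete, *J. ACM* 69, 2022.

[2] M. Alfaki and D. Haugland: Strong formulations for the pooling problem, *J. Global Optim.* 56, 2013.

[3] Y.P. Aneja, R. Chandrasekaran and K.P.K. Nair: Maximizing residual flow under an arc destruction, *Networks* 38, 2001.

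[4] G. Baier et al.: Length-bounded cuts and flows, *ACM Trans. Algorithms* 7, 2010.

[5] J. Bialek: Tracing the flow of electricity, *IEE Proc. Gener. Transm. Distrib.* 143, 1996.

[6] V. Chonev: Reachability in augmented interval Markov chains, *Reachability Problems*, 2019.

[7] Y. Disser and J. Matuschke: The complexity of computing a robust flow, *Oper. Res. Lett.* 48, 2020.

[8] D. Haugland: The computational complexity of the pooling problem, *J. Global Optim.* 64, 2016.

[9] C.A. Haverly: Studies of the behavior of recursion for the pooling problem, *ACM SIGMAP Bulletin* 25, 1978.

[10] S. Junges, J.-P. Katoen, G.A. Pérez and T. Winkler: The complexity of reachability in parametric Markov decision processes, *J. Comput. Syst. Sci.* 119, 2021.

[11] Y. Li, J. Tang and C. Fang: Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[12] M. Minoux: Flots équilibrés et flots avec sécurité, *EDF Bull. Direction Études et Recherches, Sér. C*, 1976.

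[13] A. Nakayama and C.F. Su: A binary search algorithm for the generalized maximum balanced flow problem, *Fall Meeting of the Operations Research Society of Japan*, 2000.

[14] C.T. Ng, M.S. Barketau, T.C.E. Cheng and M.Y. Kovalyov: "Product Partition" and related problems of scheduling and systems reliability, *European J. Oper. Res.* 207, 2010.

[15] É. Tardos and K.D. Wayne: Simple generalized maximum flow algorithms, *IPCO*, 1998.

[16] Z. Zhang, X. Lin, Z. Zhang, N.S.V. Rao and G. Xue: Multi-pair fidelity-aware rate allocation in a quantum network: approximation schemes, arXiv:2608.11501, 2026.
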